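\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Z}{{\bf Z}}
\newcommand{\one}{\mathbf 1}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Exact regularity and ergodicity criteria for alternating birth-death processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An alternating birth-death process can only grow in one state of its random environment and only shrink in the other. Daduna found its stationary distribution and characterized ergodicity under the assumption that the process does not explode. We remove this assumption and determine which stronger forms of ergodicity hold. For every irreducible choice of rates we give explicit necessary and sufficient conditions for regularity, recurrence, ergodicity, finite return time moments of any real order $p>1$, exponential ergodicity, exponential convergence in $L^2$, and strong ergodicity. For a recurrent process the critical exponent for exponential moments of the return time is determined within a factor $4$. In contrast to classical birth-death processes, exponential ergodicity does not imply exponential convergence in $L^2$, even for bounded rates.

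The results hold on $\N_0$ and on $\mathbb Z$. They extend to every finite environment for which the transition blocks between neighbouring levels have rank one.
\end{abstract}
{\it MSC2020-classification}: 60J27 (Primary), 60J28, 60K25, 60K37 (Secondary)

\section{Introduction}

Retrial queues, gated dams and discrete telegraph processes share a common mechanism. A two-state environment decides whether a population may increase or decrease, and the population size influences the environment in return. Daduna \cite{Dad} collected these models in the class of alternating birth-death processes. His main result \cite[Theorem 2.1]{Dad} solves the balance equations in product form and shows that a non-exploding process is ergodic exactly when the solution is summable. For non-explosion he gives one sufficient and one necessary series test, with a gap between them. The speed of convergence is not considered.

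For classical birth-death processes all these questions have explicit answers, see the table of Chen \cite{Che01}. The criterion for exponential ergodicity, due to Chen \cite{Che00} and Miclo \cite{Mic}, rests on reversibility and on Muckenhoupt's weighted Hardy inequality \cite{Muc}. Chen and Zhang \cite{CZ} treat single birth processes through the Poisson equation, and Pilipenko and Tkachenko \cite{PT} characterize explosion and implosion of semi-Markov birth-death processes. An alternating process with positive rates belongs to none of these classes. It is not reversible. Moreover, every finite set of states reaching beyond level $0$ is left by at least two transitions and entered by at least two, so no enumeration of the states makes the process skip-free in either direction.

Alternating processes are level-dependent quasi-birth-death processes. In discrete time, Hong, Zhang and Zhao \cite{HZZ} characterize recurrence and positive recurrence of such processes by recursively defined matrices. Cordeiro, Kharoufeh and Oxley \cite{CKO} obtain drift criteria when the blocks converge. Convergence to equilibrium in interactive environments is studied by Pang, Sarantsev and Suhov \cite{PSS} and, with Lyapunov functions, by Otten, Krenzler, Daduna and Kruse \cite{OKDK}. It is well known that blocks of rank one lead to explicit stationary distributions, see Latouche and Ramaswami \cite{LR} and Katehakis, Smit and Spieksma \cite{KSS}.

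We obtain a counterpart of the classical criteria for alternating processes, and more generally for irreducible processes with a finite environment and off-diagonal blocks of rank one. The product formula and the criteria for recurrence and ergodicity are scalar versions of what the matrix methods above provide. The main contributions are the exact criteria for explosion, for return time moments of real order, and for exponential, $L^2$-exponential and strong ergodicity. We have not found these in the literature.

The classical Muckenhoupt condition splits into two different conditions here. Its direct analogue, together with a local bound, characterizes exponential convergence in $L^2$. For exponential ergodicity the weights have to be tilted. That the two properties can differ for non-reversible chains is known from Kontoyiannis and Meyn \cite{KM}. We show that for our processes the difference is exactly the boundedness of the mean excursion lengths above the levels.

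\textbf{Structure of the paper.} Section \ref{s:one} introduces the process on $\N_0$. Ergodicity, its polynomial degrees and strong ergodicity are treated in Section \ref{s:erg}, exponential ergodicity in Section \ref{s:exp}, convergence in $L^2$ in Section \ref{s:L2}, and explosion in Section \ref{s:reg}. Section \ref{s:two} carries the results over to $\mathbb Z$ and corrects a two-sided regularity test from \cite{Dad}.

\textbf{Assumptions and conventions.} Intensity matrices are conservative and irreducible, and we work with the minimal process. It is \emph{regular} if it does not explode, \emph{recurrent} if its jump chain is recurrent (which implies regularity), and \emph{ergodic} if it is positive recurrent. Consider an ergodic process with semigroup $P_t$ and stationary distribution $\pi$. Put $\Pi f=\pi(f)$, and let $\sigma^+$ be the first time at level $0$ from the first jump on. The process is
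\begin{itemize}
\item \emph{ergodic of degree} $p>1$ if $\E_z(\sigma^+)^p<\infty$ for all $z$ in level $0$;
\item \emph{exponentially ergodic} if there is $\varepsilon>0$ such that $P_t(z,z')-\pi(z')=O(e^{-\varepsilon t})$ for all $z,z'$;
\item \emph{$L^2$-exponentially ergodic} if the operator norm of $P_t-\Pi$ on $L^2(\pi)$ decays exponentially;
\item \emph{strongly ergodic} if $\sup_z\|P_t(z,\cdot)-\pi\|_{TV}\to0$.
\end{itemize}
We use the following \emph{return time criteria} (\cite{Twe}, see also \cite[Section 1]{Che01}), which apply because level $0$ is finite. A regular process is ergodic iff $\E_z\sigma^+<\infty$ on level $0$. It is exponentially ergodic iff $\E_ze^{\theta\sigma^+}<\infty$ on level $0$ for some $\theta>0$. It is strongly ergodic iff $\E_z\sigma^+$ is bounded on the whole state space. We also use that a regular process with a positive summable solution $x$ of $xQ=0$ is ergodic, with $\pi$ proportional to $x$ \cite[Section 3.5]{Nor}.

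Inequalities between vectors are meant entrywise, and $\one$ is the column of ones.

\section{One-sided process}\label{s:one}

Let $K$ be a finite set of environment states. We consider a process $\Z=(Z(t):t\ge0)$ on $\N_0\times K$ and call $\{n\}\times K$ level $n$. Its intensity matrix $Q$ has arbitrary diagonal blocks $L_n$, and the only transitions between levels are
\begin{equation}\label{eq:model}
q(n,i;n+1,j)=u_n(i)\,a_{n+1}(j),\qquad q(n+1,i;n,j)=v_{n+1}(i)\,c_n(j).
\end{equation}
Here $u_n,v_n$ are nonnegative columns, $v_0=0$, and $a_n,c_n$ are probability rows. So the environment after a birth or a death is drawn from $a_{n+1}$ or $c_n$, independently of the past. The case $|K|=1$ is the classical birth-death process.

The \emph{alternating birth-death process} of \cite{Dad} has $K=\{b,d\}$. It jumps from $(n,b)$ to $(n+1,b)$, $(n+1,d)$, $(n,d)$ at rates $\lambda_n,\kappa_n,\delta_n$, and from $(n,d)$ to $(n-1,d)$, $(n-1,b)$, $(n,b)$ at rates $\mu_n,\nu_n,\beta_n$, where $\mu_0=\nu_0=0$. We allow rates to vanish as long as $Q$ is irreducible. With $\Lambda_n=\lambda_n+\kappa_n$, $M_n=\mu_n+\nu_n$, $\xi_n=\lambda_{n-1}/\Lambda_{n-1}$ and $\eta_n=\mu_{n+1}/M_{n+1}$, this is \eqref{eq:model} for
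\[
u_n=(\Lambda_n,0)^\top,\quad v_n=(0,M_n)^\top,\quad a_n=(\xi_n,1-\xi_n),\quad c_n=(1-\eta_n,\eta_n).
\]

Let $\sigma_n$ be the hitting time of level $n$, with $\sigma_n=\infty$ if the level is not reached in finitely many jumps. We write $\Prob_n^\up,\E_n^\up$ for the process started in level $n+1$ with distribution $a_{n+1}$. A function $f$ on the state space is a sequence of columns $f_n$, and we put
\[
f_n^\up=a_{n+1}f_{n+1},\qquad f_n^\dn=c_nf_n,\qquad \nabla f_n=f_n^\up-f_n^\dn,\qquad T_n=L_n+u_nc_n .
\]
The matrix $T_n$ describes level $n$ when the excursions above it take no time. For $n\ge1$,
\begin{equation}\label{eq:Q}
(Qf)_n=T_nf_n+u_n\nabla f_n+v_nf_{n-1}^\dn,\qquad T_n\one=-v_n .
\end{equation}
Delete the excursions above level $n$ from the paths of $Q$. Irreducibility then shows that $T_0$ is an irreducible conservative generator on $K$. For $n\ge1$ it shows that the chain generated by $T_n$ is killed almost surely and can reach every state from the support of $a_n$. Hence $\theta_n:=-\max\operatorname{Re}\operatorname{spec}T_n$ is positive. The integral
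\[
N_n(\theta)=\int_0^\infty e^{\theta t}e^{tT_n}\,dt
\]
converges exactly for $\theta<\theta_n$. There it equals $(-T_n-\theta I)^{-1}$, is nonnegative and increases with $\theta$, and
\begin{equation}\label{eq:Nv}
N_n(\theta)v_n=\one+\theta N_n(\theta)\one .
\end{equation}
Our criteria are built from the scalars
\[
\alpha_n=a_nN_nu_n>0,\quad \gamma_n=c_nN_nv_n>0,\quad \rho_n=c_nN_nu_n\ge0,\quad w_n=a_nN_n\one>0
\]
and, for $n\ge0$, from
\begin{equation}\label{eq:JRW}
J_n=\prod_{k=1}^n\alpha_k\gamma_k,\qquad R_n=\sum_{k=1}^n\frac{\rho_k}{J_k},\qquad W_n=\sum_{k=n}^\infty J_kw_{k+1}.
\end{equation}
All of these are functions of $\theta$. Unless stated otherwise, an omitted argument means $\theta=0$. Note that $\gamma_n(0)=1$. For the alternating process put
\[
\tilde\delta_n=\delta_n+\Lambda_n\eta_n,\qquad D_n(\theta)=(\tilde\delta_n-\theta)(\beta_n+M_n-\theta)-\beta_n\tilde\delta_n .
\]
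Then $\theta_n$ is the smaller root of $D_n$, and
\begin{equation}\label{eq:alt}
\begin{gathered}
N_n(\theta)=\frac1{D_n(\theta)}\begin{pmatrix}\beta_n+M_n-\theta&\tilde\delta_n\\ \beta_n&\tilde\delta_n-\theta\end{pmatrix},\\
\alpha_n(\theta)=\frac{\Lambda_n(\beta_n+\xi_n(M_n-\theta))}{D_n(\theta)},\qquad
\gamma_n(\theta)=\frac{M_n(\tilde\delta_n-\eta_n\theta)}{D_n(\theta)},\\
\rho_n(\theta)=\frac{\Lambda_n(\beta_n+(1-\eta_n)(M_n-\theta))}{D_n(\theta)},\qquad
w_n(\theta)=\frac{\beta_n+\tilde\delta_n+\xi_nM_n-\theta}{D_n(\theta)} .
\end{gathered}
\end{equation}

\begin{lemma}\label{l:level}
Let $n\ge1$ and $\theta<\theta_n$, and suppose that $(Q+\theta)f=-g$ on level $n$. Then, with all coefficients taken at $\theta$,
\begin{align}
f_n&=N_n\big(g_n+u_n\nabla f_n+v_nf_{n-1}^\dn\big),\label{eq:l1}\\
f_n^\dn&=\gamma_nf_{n-1}^\dn+\rho_n\nabla f_n+c_nN_ng_n,\label{eq:l2}\\
\nabla f_{n-1}&=\alpha_n\nabla f_n+\theta w_nf_{n-1}^\dn+a_nN_ng_n.\label{eq:l3}
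\end{align}
\end{lemma}
\begin{proof}
Solving \eqref{eq:Q} for $f_n$ gives \eqref{eq:l1}. Multiply it by $c_n$ and by $a_n$, and use \eqref{eq:Nv} in the second case.
\end{proof}

\subsection{Stationary distribution and degrees of ergodicity}\label{s:erg}

At $\theta=0$ define
\[
H_n=R_n+\frac1{J_n},\qquad \ell_n=\frac{W_n}{J_n},\qquad s_n=\operatorname{tr}N_n,\qquad \tau_n=c_nN_n\one+\rho_n\ell_n .
\]
Let $x_0$ be the positive row with $x_0T_0=0$ and $x_0u_0=1$. For $n\ge1$ put
\begin{equation}\label{eq:xm}
x_n=J_{n-1}a_nN_n,\qquad m_n=(\tau_1+\dots+\tau_{n-1})\one+N_n(\one+\ell_nu_n).
\end{equation}
Since $x_n\one=J_{n-1}w_n$, the number $W_n$ is the mass of $x$ above level $n$.

\begin{theorem}\label{t:erg}
Let $Q$ be irreducible and of the form \eqref{eq:model}. Regularity is not assumed.

\textbf{(a)} $\Z$ is recurrent if and only if $H_n\to\infty$.

\textbf{(b)} $xQ=0$, and $\Z$ is ergodic if and only if $H_n\to\infty$ and $W_0<\infty$. In that case $\pi=x/(x_0\one+W_0)$.

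\textbf{(c)} An ergodic $\Z$ is ergodic of real degree $p>1$ if and only if
\[
I_p:=\sum_{n\ge1}\sum_{i\in K}x_n(i)\,m_n(i)^{p-1}<\infty .
\]
More precisely, $e^{-1}I_p\le\E_0^\up\sigma_0^p\le p\max(1,p-1)^{p-1}I_p$.

\textbf{(d)} An ergodic $\Z$ is strongly ergodic if and only if $\sum_n\tau_n<\infty$ and $\sup_n(s_n+\ell_n)<\infty$.
\end{theorem}

\begin{proof}
\textbf{(a)} Put $h_0=0$ and $h_n=R_{n-1}\one+N_nu_n/J_n$. Then $h_n^\dn=R_n$ and $h_n^\up=H_n$, so $\nabla h_n=1/J_n$. By \eqref{eq:Q}, $Qh=0$ above level $0$. Optional stopping gives $h(z)=H_n\Prob_z(\sigma_{n+1}<\sigma_0)$ on the levels $1,\dots,n$. Since $H_0=1$, it follows that
\begin{equation}\label{eq:hit}
h_n\le H_n\one,\qquad \Prob_0^\up(\sigma_{n+1}<\sigma_0)=1/H_n .
\end{equation}
These probabilities decrease to $\Prob_0^\up(\sigma_0=\infty)$, which vanishes exactly when $\Z$ is recurrent.

\textbf{(b)} We have $x_nu_n=J_n=x_{n+1}v_{n+1}$ for $n\ge0$. Hence $(xQ)_0=x_0T_0=0$, and for $n\ge1$
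\[
(xQ)_n=x_nL_n+J_nc_n+J_{n-1}a_n=x_nT_n+J_{n-1}a_n=0 .
\]
Let $\Z$ be recurrent, and let $G(z,z')=\E_z\int_0^{\sigma_0}1_{\{Z(t)=z'\}}dt<\infty$. Fix $z'$ in level $n\ge1$. Lemma \ref{l:level} applies to $f=G(\cdot,z')$ with $\theta=0$ and $g=1_{\{z'\}}$. By the strong Markov property, $\nabla f_k$ is the mean time spent in $z'$ before $\sigma_k$ under $\Prob_k^\up$. It vanishes for $k\ge n$, and then \eqref{eq:l3} gives
\begin{equation}\label{eq:occ}
\nabla f_k=\E_k^\up\int_0^{\sigma_k}1_{\{Z(t)=z'\}}\,dt=\frac{x(z')}{J_k},\qquad 0\le k<n .
\end{equation}
As $f_0=0$, equations \eqref{eq:l2} and \eqref{eq:l1} now determine the blocks of $G$:
\begin{equation}\label{eq:G}
G_{kn}=\begin{cases}h_kx_n,&k<n,\\ R_{n-1}\one x_n+N_n,&k=n,\\ \one\,(R_{n-1}x_n+c_nN_n),&k>n.\end{cases}
\end{equation}
Summing \eqref{eq:occ} over $z'$ yields $\E_k^\up\sigma_k=\ell_k$. In particular $\E_0^\up\sigma_0=W_0$, and (b) follows from the return time criteria.

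\textbf{(c)} The function $f(z)=\E_z\sigma_0$ is finite and satisfies $f_0=0$, $\nabla f_n=\ell_n$, and $Qf=-1$ above level $0$. By Lemma \ref{l:level} it equals the function $m$ of \eqref{eq:xm}, extended by $m_0=0$. Write $\sigma=\sigma_0$, $r=p-1$ and $\E=\E_0^\up$. By \eqref{eq:occ},
\[
I_p=\E\int_0^\sigma m(Z(t))^r\,dt .
\]
For $t<\sigma$, $m(Z(t))$ is the conditional mean of $\sigma-t$ given the past $\mathcal F_t$. It is therefore at most the supremum $V$ of the martingale $\E[\sigma\mid\mathcal F_t]$. The inequalities of H\"older and Doob give
\[
I_p\le\E[\sigma V^r]\le\|\sigma\|_p\|V\|_p^r\le(1+1/r)^r\,\E\sigma^p\le e\,\E\sigma^p .
\]
Conversely, if $r\le1$, Jensen's inequality gives $\E\sigma^p=p\,\E\int_0^\sigma(\sigma-t)^rdt\le pI_p$. If $r>1$, let $\bar\sigma=\sigma\wedge t_0$. Then, by conditioning and H\"older's inequality,
\[
\frac{\E\bar\sigma^p}{p}=r\,\E\int_0^{\bar\sigma}t^{r-1}(\bar\sigma-t)\,dt\le r\,\E\int_0^{\bar\sigma}t^{r-1}m(Z(t))\,dt\le r\Big(\frac{\E\bar\sigma^p}{p}\Big)^{1-1/r}I_p^{1/r}.
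\]
So $\E\bar\sigma^p\le p\,r^rI_p$, and we let $t_0\to\infty$.

\textbf{(d)} Strong ergodicity means that $m$ is bounded. The conditions are necessary because $m_n^\dn=\tau_1+\dots+\tau_n$, $\nabla m_n=\ell_n$ and $N_n\one\le m_n$.

For the converse, note that $N_n(l,i)/N_n(i,i)$ is the probability that the $T_n$-chain started in $l$ visits $i$. Hence $N_n(l,i)\le N_n(i,i)$ and $N_n(l,i)N_n(i,j)\le N_n(i,i)N_n(l,j)$. Summation over $i$ gives
\begin{equation}\label{eq:schur}
N_n\one\le s_n\one,\qquad x_nN_n\le s_nx_n .
\end{equation}
The first part of \eqref{eq:hit} says that $N_nu_n\le(1+\rho_n)\one$. Therefore $m_n\le(s_n+\ell_n+\tau_1+\dots+\tau_n)\one$.
\end{proof}

\begin{remark}
\textbf{(a)} For the alternating process with positive rates, $x$ is a multiple of the solution in \cite[Theorem 2.1]{Dad}, and $W_0<\infty$ is the condition $C(1)<\infty$ of that theorem. If $W_0<\infty$ and $H_n$ is bounded, the process explodes.

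\textbf{(b)} Integer degrees are usually decided by iterating $G$, see \cite{Mao,CZ}. Part (c) needs only the first moments $m$, for every real degree. Its proof is a variant of the standard moment inequalities for potentials of increasing processes, which go back to Garsia and Neveu.
\end{remark}

\subsection{Exponential ergodicity}\label{s:exp}

For $\theta\ge0$ define the tilted Muckenhoupt constant
\[
B(\theta)=\sup_{n\ge0}R_n(\theta)W_n(\theta),
\]
provided that $\theta<\theta_n$ for all $n\ge1$ and $W_0(\theta)<\infty$. Otherwise put $B(\theta)=\infty$. Since
\begin{equation}\label{eq:double}
R_n(\theta)W_n(\theta)=\sum_{1\le j\le n\le k}\rho_j(\theta)\,w_{k+1}(\theta)\prod_{i=j+1}^k\alpha_i(\theta)\gamma_i(\theta),
\end{equation}
the function $B$ is nondecreasing.

\begin{theorem}\label{t:exp}
$\Z$ is exponentially ergodic if and only if $H_n\to\infty$ and $B(\theta)<\infty$ for some $\theta>0$. If $H_n\to\infty$, then the numbers
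\[
\theta^*=\sup\{\theta>0:\E_0^\up e^{\theta\sigma_0}<\infty\},\qquad \theta^\sharp=\sup\{\theta>0:\theta B(\theta)\le1\},
\]
where $\sup\emptyset=0$, satisfy $\theta^\sharp/4\le\theta^*\le\theta^\sharp$.
\end{theorem}

\begin{proof}
We may assume recurrence. Exponential ergodicity is then equivalent to $\theta^*>0$. By monotonicity, $\theta^\sharp>0$ iff $B(\theta)<\infty$ for some $\theta>0$. So it suffices to prove the two inequalities. In this proof all coefficients are taken at $\theta$.

\emph{Upper bound.} Let $0<\theta<\theta^*$ and $f(z)=\E_ze^{\theta\sigma_0}\ge1$. Every state above level $0$ is visited before $\sigma_0$ with positive $\Prob_0^\up$-probability. Hence $f$ is finite, and $(Q+\theta)f=0$ above level $0$. From $f_n^\up=f_n^\dn\,\E_n^\up e^{\theta\sigma_n}$ we get $\nabla f_n\ge0$. So \eqref{eq:Q} implies $-(T_n+\theta)(f_n-\one)\ge\theta\one$. Multiplying by $e^{t(T_n+\theta)}$ and integrating gives
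\[
\theta\int_0^\infty e^{\theta t}e^{tT_n}\one\,dt\le f_n-\one .
\]
Thus $\theta<\theta_n$ for all $n\ge1$. Put
\begin{equation}\label{eq:gauge}
\psi_n=f_n^\dn\Big/\prod_{k=1}^n\gamma_k,\qquad \varphi_n=\nabla f_n\prod_{k=1}^n\alpha_k .
\end{equation}
Then $\psi_0=1$, and \eqref{eq:l2}, \eqref{eq:l3} become
\begin{equation}\label{eq:string}
\psi_n-\psi_{n-1}=(R_n-R_{n-1})\varphi_n,\qquad \varphi_{n-1}-\varphi_n=\theta J_{n-1}w_n\psi_{n-1}.
\end{equation}
So $\psi$ is nondecreasing, and $\varphi$ is nonnegative and nonincreasing. Summation gives $\varphi_n\ge\theta W_n\psi_n$ and $\psi_n\ge R_n\varphi_n$. Hence $W_0<\infty$ and $\theta R_nW_n\le1$ for all $n$, so that $\theta\le\theta^\sharp$.

\emph{Lower bound.} Let $0<\theta<\theta^\sharp/4$. Then $B=B(\theta)$ satisfies $4\theta B<1$. As in the classical proofs \cite{Muc,Che00} we use a square root as test sequence:
\[
\varphi_n=2\theta\sqrt{W_n},\qquad \psi_n=\frac{1-4\theta B}{\sqrt{W_0}}+\sum_{k=1}^n(R_k-R_{k-1})\varphi_k .
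\]
Omitting the terms with $R_k=0$, the last sum is at most
\[
2\theta\sqrt B\sum_{k=1}^n\frac{R_k-R_{k-1}}{\sqrt{R_k}}\le4\theta\sqrt{BR_n}\le\frac{4\theta B}{\sqrt{W_n}} .
\]
Thus $0<\psi_n\le W_n^{-1/2}$. The first relation in \eqref{eq:string} holds by definition. The second holds with ``$\ge$'', because
\[
\varphi_{n-1}-\varphi_n\ge\theta\,\frac{W_{n-1}-W_n}{\sqrt{W_{n-1}}}\ge\theta J_{n-1}w_n\psi_{n-1}.
\]
Reversing \eqref{eq:gauge}, put $V_n=\psi_n\prod_{k\le n}\gamma_k$ and $\Delta_n=\varphi_n/\prod_{k\le n}\alpha_k$. Then
\[
V_n=\gamma_nV_{n-1}+\rho_n\Delta_n,\qquad \Delta_{n-1}\ge\alpha_n\Delta_n+\theta w_nV_{n-1}.
\]
Define $f\ge0$ by $f_0=V_0\one$ and $f_n=N_n(u_n\Delta_n+v_nV_{n-1})$. The last display and \eqref{eq:Nv} show that $f_n^\dn=V_n$ and $\nabla f_n\le\Delta_n$ for all $n\ge0$. By \eqref{eq:Q},
\[
((Q+\theta)f)_n=u_n(\nabla f_n-\Delta_n)\le0,\qquad n\ge1 .
\]
Hence $e^{\theta(t\wedge\sigma_0)}f(Z(t\wedge\sigma_0))$ is a nonnegative supermartingale. Since $\sigma_0<\infty$ almost surely, Fatou's lemma gives $\E_ze^{\theta\sigma_0}\le f(z)/V_0$. So $\theta\le\theta^*$.
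\end{proof}

\begin{remark}
The factor $4$ concerns the return time exponent $\theta^*$. We do not claim such an estimate for the optimal rate of convergence of $P_t$.
\end{remark}

\subsection{Exponential convergence in $L^2$}\label{s:L2}

Put $A=\sup_{n\ge0}H_nW_n$ and $s=\sup_{n\ge1}s_n$. We need two known results. The first is the discrete Hardy inequality \cite{Muc,Mic}: for nonnegative sequences,
\begin{equation}\label{eq:hardy}
\sum_nb_n\Big(\sum_{k>n}y_kg_k\Big)^2\le4\sup_n\Big(\sum_{j\le n}b_j\sum_{k>n}y_k\Big)\sum_ky_kg_k^2 .
\end{equation}
The second is the Gearhart--Pr\"uss theorem \cite[Theorem V.1.11]{EN}: a strongly continuous semigroup on a Hilbert space decays exponentially in norm if its resolvent exists and is uniformly bounded on the open right half-plane.

\begin{theorem}\label{t:L2}
An ergodic $\Z$ is $L^2$-exponentially ergodic if and only if $A+s<\infty$. The norm of its Green operator $G$ on $L^2(\pi)$ satisfies
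\begin{equation}\label{eq:norm}
\max(A/2,\ s/|K|)\le\|G\|\le7(A+s).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: $L^2$-exponential ergodicity is equivalent to $\|G\|<\infty$.} Let $P_t^0$ be the semigroup killed at level $0$. It is a strongly continuous contraction semigroup on the functions in $L^2(\pi)$ that vanish on level $0$, and we extend it by zero. Its kernel is dominated by that of $P_t$, so
\[
\|P_t^0\|\le\sqrt{1-\pi(\{0\}\times K)}+\|P_t-\Pi\| .
\]
If $\|P_t-\Pi\|\to0$, this is less than $1$ for some $t$, and $G=\int_0^\infty P^0_t\,dt$ is bounded.

Conversely, let $G$ be bounded. It dominates the modulus of the resolvent kernel of $P^0_t$ on the right half-plane. By the Gearhart--Pr\"uss theorem, $\|P_{t_0}^0\|\le1/2$ for some $t_0$. The operator $C=P_{t_0}-P_{t_0}^0$ is given by
\[
Cg(z)=\E_z\big[P_{t_0-\sigma_0}g(Z(\sigma_0));\ \sigma_0\le t_0\big].
\]
For $\|g\|\le1$ we have $|P_tg(z)|\le\pi(z)^{-1/2}$. Each row of $Q$ has finitely many nonzero entries. So, by the backward equation, the functions $t\mapsto P_tg(z)$ with $z$ in level $0$ and $\|g\|\le1$ are uniformly bounded and uniformly Lipschitz. By the Arzel\`a--Ascoli theorem $C$ is compact into the bounded functions, hence compact on $L^2(\pi)$.

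Ergodicity implies $P_t-\Pi\to0$ strongly, so $\|(P_t-\Pi)C\|\to0$. Since $\|P_t-\Pi\|\le1$, we get
\[
\|P_{t+t_0}-\Pi\|=\|(P_t-\Pi)(P^0_{t_0}+C)\|\le\tfrac12+o(1).
\]
The semigroup property of $P_t-\Pi$ gives exponential decay.

\emph{Step 2: the lower bound in \eqref{eq:norm}.} We compute norms in $L^2(x)$. By \eqref{eq:G}, $N_n(i,i)\le G_{nn}(i,i)\le\|G\|$, so $s\le|K|\,\|G\|$. Let $g$ be the indicator of the levels above $n$, so that $\|g\|^2=W_n$. On these levels $Gg(z)=\E_z\sigma_n+R_nW_n$. By \eqref{eq:occ} and the Markov property,
\[
\sum_zg(z)x(z)\E_z\sigma_n=J_n\E_n^\up\int_0^{\sigma_n}(\sigma_n-t)\,dt\ge\frac{J_n\ell_n^2}2=\frac{W_n^2}{2J_n}.
\]
Therefore $\|G\|\ge\langle g,Gg\rangle/W_n\ge H_nW_n/2$.

\emph{Step 3: the upper bound.} Let $A+s<\infty$ and $y_n=x_n\one=W_{n-1}-W_n$. Then $R_{n-1}y_n\le A$. By \eqref{eq:schur} and the Schur test, $N_n$ has norm at most $s_n$ on $L^2(x_n)$. So the block diagonal part of $G$ has norm at most $A+s$.

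Define $\hat h_n(j)=R_{n-1}+(c_nN_n)(j)/x_n(j)$. By \eqref{eq:G}, the part of $G$ above the block diagonal and the adjoint of the part below it both have the form
\begin{equation}\label{eq:tri}
g\longmapsto\Big(f_n\sum_{k>n}x_kg_k\Big)_{n\ge1},
\end{equation}
with $f=h$ and $f=\hat h$ respectively. In both cases
\begin{equation}\label{eq:two}
f_n\le H_n\one\le\frac A{W_n}\one,\qquad x_nf_n\le A+s .
\end{equation}
The second inequality follows from \eqref{eq:schur}, $x_nu_n=J_n$ and $R_{n-1}y_n\le A$. For $h$ the first is \eqref{eq:hit}. For $\hat h$, let $z$ be in level $n$ and count only the time spent in $z$ after $\sigma_{n+1}$. Then \eqref{eq:occ}, \eqref{eq:hit} and \eqref{eq:G} give $x(z)\ge H_n^{-1}\hat h(z)x(z)$.

From \eqref{eq:two} we obtain $(x_nf_n)W_{n-1}=(x_nf_n)(W_n+y_n)\le(2A+s)y_n$, and hence
\[
b_n:=\sum_ix_n(i)f_n(i)^2\le\frac{A(2A+s)y_n}{W_nW_{n-1}}=A(2A+s)\Big(\frac1{W_n}-\frac1{W_{n-1}}\Big).
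\]
Thus $W_n\sum_{j\le n}b_j\le A(2A+s)$. Apply \eqref{eq:hardy} to the level averages $x_k|g_k|/y_k$. This shows that \eqref{eq:tri} has norm at most $2\sqrt{A(2A+s)}$. Adding the three parts gives $\|G\|\le(1+4\sqrt2)(A+s)$.
\end{proof}

\begin{cor}\label{c:gap}
$\Z$ is $L^2$-exponentially ergodic if and only if it is exponentially ergodic and the mean excursion lengths $\ell_n=\E_n^\up\sigma_n$ are bounded.
\end{cor}
\begin{proof}
Exponential convergence in $L^2$ implies exponential ergodicity, and $\ell_n\le A$. Conversely, let $B(\theta)<\infty$ for some $\theta>0$. All eigenvalues of $N_n$ have modulus at most $1/\theta_n<1/\theta$, so $s\le|K|/\theta$. Also $A\le B(0)+\sup_n\ell_n<\infty$.
\end{proof}

For $|K|=1$ we have $H_n=\sum_{k=0}^n1/J_k$. Then $A$ is the constant of \cite{Che00,Mic}, and its finiteness characterizes both properties.

\subsubsection{Example: Telegraph process with free stretches}

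We show that the tilt in Theorem \ref{t:exp} cannot be omitted. Let $S$ be the union of the stretches $S_i=\{i^3+1,\dots,i^3+i\}$, $i\ge1$. Fix $\chi>0$ and take
\[
\lambda_n=\mu_{n+1}=1,\quad\kappa_n=\nu_n=0,\quad\beta_n=e^{-n^\chi},\quad\delta_n=\begin{cases}\beta_n,&n\in S,\\1,&n\notin S.\end{cases}
\]
\emph{For every $\chi$ this process is ergodic, satisfies $B(0)+s<\infty$, and is not $L^2$-exponentially ergodic. It is exponentially ergodic if and only if $\chi\ge1/3$.}

To see this, let $0\le\theta\le1/10$. In \eqref{eq:alt} we have $D_n(\theta)=(1-\theta)(1+\delta_n-\theta)-\theta\beta_n>0.7$. So $\theta_n>1/10$, $s<\infty$, $\rho_n(\theta)\asymp\beta_n$ and $w_n(\theta)\asymp1$. Since $\sum\beta_n<\infty$,
\[
J_k(\theta)/J_j(\theta)\asymp(1-\theta)^{-2l}\big((1-\theta)(2-\theta)\big)^{-l'},\qquad j\le k,
\]
where $l$ and $l'$ count the integers of $(j,k]$ inside and outside $S$. Taking $j=i^3$ and $k\in S_i$ gives, for some $c>0$,
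\[
\ell_{i^3}\ge c\,i,\qquad B(\theta)\ge c\,e^{-i^{3\chi}}(1-\theta)^{-2i}.
\]
So $A=\infty$. If $\chi<1/3$, then also $B(\theta)=\infty$ for every $\theta>0$.

The first stretch meeting $(j,k]$ has length at most $j^{1/3}+1$. Every later one, say $S_i$, is preceded within $(j,k]$ by a gap of length $3i^2-4i+2\ge3i$. Hence $l\le j^{1/3}+1+l'/3$, and so $l'\ge\frac34(k-j-j^{1/3}-1)$. As $(1-\theta)^{-5/3}(2-\theta)^{-1}\le2/3$, we obtain
\[
\sum_{k\ge j}\frac{J_k(\theta)}{J_j(\theta)}\le C(1-\theta)^{-2j^{1/3}}\sum_{k\ge j}(2/3)^{l'}\le C'(1+j^{1/3})(1-\theta)^{-2j^{1/3}} .
\]
For $j=0$ this gives $W_0(\theta)<\infty$ and $H_n\ge1/J_n\to\infty$. By \eqref{eq:double},
\[
B(\theta)\le C''\sum_{j\ge1}j^{1/3}e^{-j^\chi}(1-\theta)^{-2j^{1/3}} .
\]
The series converges for $\theta=0$, and for $\theta=1/10$ if $\chi\ge1/3$.

\subsection{Regularity of the one-sided process}\label{s:reg}

For $n\ge1$ put
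\[
t_n^+=a_n(I-L_n)^{-1}u_n,\qquad t_n^-=a_n(I-L_n)^{-1}v_n,\qquad t_n^0=a_n(I-L_n)^{-1}\one .
\]
These numbers are nonnegative with sum $1$, and $t_n^+>0$ by irreducibility. Define $F_0=1$ and
\[
F_n=\frac{w_n(-1)+(1-w_n(-1))F_{n-1}}{\alpha_n(-1)},\qquad \varepsilon_n=\frac{t_n^0+t_n^-F_{n-1}}{t_n^+}.
\]
By \eqref{eq:Nv}, $0<w_n(-1)<1$. The recursion is linear of first order, so $F_n$ is a finite sum of products of positive terms. For the alternating process,
\begin{align*}
F_n&=\frac{1+\beta_n+\tilde\delta_n+\xi_nM_n+M_n(\tilde\delta_n+1-\xi_n)F_{n-1}}{\Lambda_n(\beta_n+\xi_n(1+M_n))},\\
\varepsilon_n&=\frac{1+\beta_n+\delta_n+\xi_nM_n+(1-\xi_n)\Lambda_n+M_n\big(\delta_n+(1-\xi_n)(1+\Lambda_n)\big)F_{n-1}}{\Lambda_n(\beta_n+\xi_n(1+M_n))}.
\end{align*}
The next theorem closes the gap between the two series tests in \cite[Proposition 2.4]{Dad}. As there, we study a solution of Reuter's equation $Qy=y$.

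\begin{theorem}\label{t:reg}
$\Z$ is regular if and only if $\sum_{n\ge1}\varepsilon_n=\infty$.
\end{theorem}

\begin{proof}
Let $\zeta$ be the explosion time. By irreducibility we may start in level $0$. An exploding path almost surely makes only finitely many jumps from this finite set. The strong Markov property at the successive departures from level $0$ therefore shows that $\Z$ is regular iff $\Prob_0^\up(\zeta<\infty,\sigma_0=\infty)=0$. Put
\[
\Phi^{(n)}(z)=\E_z[e^{-\sigma_{n+1}};\sigma_{n+1}<\sigma_0],\qquad 1/U_n=\E_0^\up[e^{-\sigma_{n+1}};\sigma_{n+1}<\sigma_0].
\]
Then $U_0=1$, and $1/U_n$ decreases to $\E_0^\up[e^{-\zeta};\sigma_0=\infty]$. So regularity is equivalent to $U_n\to\infty$.

By the strong Markov property at $\sigma_{n+1}$, the value $y(z)=U_n\Phi^{(n)}(z)$ is the same for all $n$ not below the level of $z$, and $y_n^\up=U_n$. Moreover $y_0=0$, and $Qy=y$ above level $0$. Put $\Delta_n=\nabla y_n$, so that $\Delta_0=1$ and $y_n^\dn=U_n-\Delta_n$. Equation \eqref{eq:l3} at $\theta=-1$ reads
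\[
\alpha_n(-1)\Delta_n=w_n(-1)U_{n-1}+(1-w_n(-1))\Delta_{n-1}.
\]
Since $1\le U_{n-1}\le U_n$, induction gives $F_n\le\Delta_n\le F_nU_n$.

Next, multiply the identity $y_n=(I-L_n)^{-1}(u_nU_n+v_ny_{n-1}^\dn)$ by $a_n$. This gives $U_{n-1}=t_n^+U_n+t_n^-(U_{n-1}-\Delta_{n-1})$, that is,
\[
t_n^+(U_n-U_{n-1})=t_n^0U_{n-1}+t_n^-\Delta_{n-1}.
\]
Hence $\varepsilon_n\le U_n-U_{n-1}\le\varepsilon_nU_{n-1}$, and so
\[
1+\sum_{k=1}^n\varepsilon_k\le U_n\le\prod_{k=1}^n(1+\varepsilon_k).\qedhere
\]
\end{proof}

\subsubsection{Example: Power rates}

Let $\lambda_n=\mu_n=(n+1)^\omega$ (except $\mu_0=0$), $\beta_n=\delta_n=(n+1)^\chi$ and $\kappa_n=\nu_n=0$, with real $\omega$ and $\chi$. Put $\bar\omega=\max(\omega,2\omega-\chi)$. Our formulas give
\[
J_n=1,\qquad\rho_n=\frac{\beta_n}{\beta_n+\lambda_n}\asymp n^{\omega-\bar\omega},\qquad w_n=s_n=\frac2{\lambda_n},\qquad\varepsilon_n\ge\frac1{\lambda_n}.
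\]
So $\Z$ is recurrent iff $\chi\ge\omega-1$, and it is ergodic iff in addition $\omega>1$. It explodes iff $\omega>1$ and $\chi<\omega-1$, since it is then transient with summable $x$. The tests of \cite[Proposition 2.4]{Dad} require $\sum1/\lambda_n=\infty$ or $\sum(1+\delta_n)/\lambda_n<\infty$, so they apply to none of the ergodic cases.

In the ergodic cases $W_n=\ell_n\asymp n^{1-\omega}$ and $\tau_n=\rho_n\ell_n+O(n^{-\omega})$, where $\rho_n\ell_n\asymp n^{1-\bar\omega}$. Also $H_nW_n\asymp n^{2-\bar\omega}$, with an extra factor $\log n$ if $\chi=\omega-1$ (where $\bar\omega>2$). Hence an ergodic process of this family is
\begin{itemize}
\item ergodic of degree $p$ iff $(p-1)(2-\bar\omega)<\omega-1$;
\item exponentially ergodic iff it is $L^2$-exponentially ergodic iff $\bar\omega\ge2$;
\item strongly ergodic iff $\bar\omega>2$.
\end{itemize}

\section{Two-sided process}\label{s:two}

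Now let $Q$ be irreducible on $\mathbb Z\times K$ and satisfy \eqref{eq:model} for all $n\in\mathbb Z$. We associate two one-sided processes with $\Z$. The process $\Z^+$ lives on the levels $n\ge0$, with $L_0$ replaced by $L_0+v_0a_0$. The process $\Z^-$ is obtained from the levels $n\le0$ by replacing $L_0$ with $L_0+u_0c_0$ and reflecting $n\mapsto-n$. Both are irreducible and of the type treated in Section \ref{s:one}. For the alternating process the reflection interchanges $b$ with $d$ and $(\lambda,\kappa,\delta)$ with $(\mu,\nu,\beta)$. Let $x^\pm$ be the measures \eqref{eq:xm} of $\Z^\pm$.

\begin{theorem}\label{t:two}
The process $\Z$ has any one of the following properties if and only if both $\Z^+$ and $\Z^-$ have it: regularity, recurrence, ergodicity, ergodicity of degree $p>1$, exponential ergodicity, $L^2$-exponential ergodicity, strong ergodicity.

Let $x_0>0$ solve $x_0(L_0+u_0c_0+v_0a_0)=0$. In the ergodic case $\pi$ is proportional to the measure given by $x_0$ and
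\[
x_n=(x_0u_0)\,x_n^+,\qquad x_{-n}=(x_0v_0)\,x_n^-,\qquad n\ge1 .
\]
\end{theorem}

\begin{proof}
The excursions of $\Z$ above level $0$ have the same law as those of $\Z^+$. The excursions below level $0$ are mirror images of those of $\Z^-$. Both kinds occur with positive probability.

As in the proof of Theorem \ref{t:reg}, $\Z$ is regular iff neither kind can explode. It is recurrent iff both kinds return almost surely. The return time $\sigma^+$ from level $0$ consists of one exponential holding time and at most one excursion. From any other level it is the hitting time $\sigma_0$ of $\Z^+$ or $\Z^-$. With the return time criteria, this settles ergodicity, its degrees, and exponential and strong ergodicity.

Away from level $0$ the balance equations for $x$ are those verified in Theorem \ref{t:erg}. Since $x_1v_1=x_0u_0$ and $x_{-1}u_{-1}=x_0v_0$, at level $0$ they reduce to the equation defining $x_0$. This identifies $\pi$.

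Finally, Step 1 in the proof of Theorem \ref{t:L2} applies without change on $\mathbb Z\times K$. The Green operator of $\Z$ is the direct sum of those of $\Z^+$ and $\Z^-$, and $\pi$ is proportional to $x^\pm$ on the respective half. So it is bounded iff both summands are.
\end{proof}

\begin{remark}
\textbf{(a)} For recurrent $\Z$, the critical exponent for exponential moments of the excursions from level $0$ is the smaller of the values $\theta^*$ for $\Z^+$ and $\Z^-$. Theorem \ref{t:exp} determines it within a factor $4$.

\textbf{(b)} Proposition 3.3(b) in the cited version of \cite{Dad} asserts regularity as soon as one of two series, one for each half-line, diverges. This is not sufficient. Let $\mu_{-n}=2^n$ for $n\ge0$, and let all other rates equal $1$. The series for the positive half-line has constant positive terms and diverges. But with probability $\prod_{n\ge0}2^n/(2^n+2)>0$ the process started in $(0,d)$ runs through $(-1,d),(-2,d),\dots$ without interruption, and the mean holding times along this path are summable. By Theorems \ref{t:reg} and \ref{t:two}, the exact condition is that $\sum\varepsilon_n$ diverges for both $\Z^+$ and $\Z^-$.
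\end{remark}

\end{document}
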